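\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TPT}{\R^{N}/\R\one}
\newcommand{\dtr}{d_{\mathrm{tr}}}
\newcommand{\ntr}[1]{\|#1\|_{\mathrm{tr}}}
\newcommand{\U}{\mathcal{U}_n}
\newcommand{\sptree}{\boldsymbol{\tau}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\DeclareMathOperator{\MST}{MST}

\begin{document}

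\begin{flushleft}
{\Large\textbf{Tropical Descent Is Exact on Generic Data and Inconsistent on Trees}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Tropical descent is the steepest descent method for the tropical norm, introduced by Talbut and Monod with phylogenetic statistics in view. We ask whether the point it returns estimates the statistic it was asked to compute. For almost every dataset in the tropical projective torus, we prove that it converges to an exact Fermat--Weber point. For trees the answer is reversed. Take any distribution with a positive density and finite variance on the ultrametric trees with $n\geq 6$ leaves. If its Fermat--Weber point or Fr\'echet mean is a binary tree, then tropical descent is statistically inconsistent for that statistic, from every initialization and for all step sizes with divergent sum. The cause is that on tree data the method moves only the edges of a minimum spanning tree, which forces different nodes to rise at different speeds. Under the multi-species coalescent, the error in the Fermat--Weber point is at least the length of the shortest internal branch of the species tree, less $O(\log n)$. Randomly perturbing the data repairs the method, and yields an $\epsilon$-optimal Fermat--Weber point of any dataset in a number of steps linear in $1/\epsilon$.

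\paragraph{Keywords:} tropical descent; Fermat--Weber points; Fr\'echet means; ultrametrics; statistical consistency.

\section{Introduction}\label{sec:intro}

Tropical statistics represents a phylogenetic tree by its vector of pairwise divergence times, regarded as a point of the tropical projective torus. The basic summaries of a sample are its Fermat--Weber points \citep{lin2018} and Fr\'echet means \citep{monod2018}, which minimize the sum of the tropical distances, or squared distances, to the data. For these and other location problems, \citet{talbut2024} proposed \emph{tropical descent}, which raises by a common amount every coordinate with a negative partial derivative. They proved that its iterates approach the tropical convex hull of the data, which solves the problem for a sample of size one. For larger samples their experiments suggest convergence to a global minimum, and they apply the method to species tree estimation. An algorithm used in this way is itself an estimator, so we ask a statistical question about it: given more and more trees, does tropical descent find their center?

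We show that the answer depends on whether the data are generic or are trees. On generic data, tropical descent converges to an exact Fermat--Weber point (Theorem~\ref{thm:generic}), and its relative error in the Fr\'echet objective vanishes as the sample grows (Corollary~\ref{cor:frechet}). On trees, our main result (Theorem~\ref{thm:main}) shows that it is expelled from a fixed neighborhood of the population center whenever that center is a binary tree with at least six leaves. The exact sample minimizers are consistent, so the failure belongs to the algorithm alone. Under the multi-species coalescent it can be arbitrarily large (Theorem~\ref{thm:msc}).

To our knowledge, convergence to the hull is the only previous guarantee for tropical descent on these problems. Both can be solved by other means: the Fermat--Weber problem is dual to a minimum-cost flow problem \citep{sabol2024}, and \citet{ferry2025} give an exact approach to Fr\'echet means. It is also known that non-Euclidean steepest descent can fail on nonsmooth convex functions \citep{karimireddy2019,parshakova2026,richtarik2026}. Those counterexamples are functions built for the purpose. Here the objective is a standard one on which the method is almost always correct, and the failure occurs with probability one for the data it was designed for.

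Section~\ref{sec:background} fixes notation and gives a two-tree example. Section~\ref{sec:guarantees} proves the convergence guarantees and describes the perturbed method. Section~\ref{sec:trees} proves inconsistency on trees and quantifies it for the coalescent. Section~\ref{sec:conclusion} discusses what remains open.

\section{Background and Preliminaries}\label{sec:background}

We first recall the two objectives, the algorithm, and the space of trees.

\subsection{Centrality Statistics and Tropical Descent}

For $N\geq 2$, the tropical projective torus $\TPT$ carries the norm $\ntr{\vec u}=\max\vec u-\min\vec u$ and the metric $\dtr(\vec s,\vec t)=\ntr{\vec s-\vec t}$, where $\max$ and $\min$ run over coordinates. We write $\one_S$ for the indicator vector of a set $S$ of coordinates, and $\one_e$ when $S=\{e\}$. Balls are closed.

\begin{definition}[Centrality Objectives]
For a dataset $X=(\vec x_1,\dots,\vec x_K)$ and $p\in\{1,2\}$, let
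\[
F_X(\vec t)=\frac1K\sum_{k\leq K}\dtr(\vec t,\vec x_k)^p,\qquad f_X=F_X^{1/p}.
\]
The minimizers are the \emph{Fermat--Weber points} when $p=1$ and the \emph{Fr\'echet means} when $p=2$.
\end{definition}

The function $F_X$ is classically convex. By the triangle and Minkowski inequalities, $f_X$ is $1$-Lipschitz and
\begin{equation}\label{eq:triangle}
\dtr(\vec s,\vec t)\leq f_X(\vec s)+f_X(\vec t).
\end{equation}
A vector $\vec u$ orders the coordinates: we write $e<_{\vec u}e'$ if $u_e<u_{e'}$, or if $u_e=u_{e'}$ and $e$ has the smaller index. Let $i(\vec u)$ be the greatest and $j(\vec u)$ the least coordinate in this order. We use the subgradient
\begin{equation}\label{eq:gradient}
\vec g(\vec t)=\frac pK\sum_{k\leq K}\dtr(\vec t,\vec x_k)^{p-1}\left(\one_{i(\vec t-\vec x_k)}-\one_{j(\vec t-\vec x_k)}\right)
\end{equation}
of $F_X$, with $0^0=1$. It equals $\nabla F_X(\vec t)$ wherever the latter exists. Its coordinates sum to zero, so if none is negative then $\vec g(\vec t)=\vec 0$ and $\vec t$ is a minimizer.

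\begin{definition}[Tropical Descent \citep{talbut2024}]
A \emph{steepest descent sequence} with step sizes $a_m>0$ is a sequence $\vec t_m=\vec t_{m-1}+a_m\vec d_m$, where $\vec d_m\in[0,1]^N$ has $d_{me}=1$ if $g_e(\vec t_{m-1})<0$ and $d_{me}=0$ if $g_e(\vec t_{m-1})>0$. \emph{Tropical descent} is the sequence which also has $d_{me}=0$ if $g_e(\vec t_{m-1})=0$.
\end{definition}

The max-tropical variant used in the experiments of \citet{talbut2024} is, modulo $\one$, the steepest descent sequence with $d_{me}=1$ if $g_e(\vec t_{m-1})=0$.

\subsection{The Space of Trees}

For trees on $n$ leaves we take $N=\binom n2$ and index coordinates by the edges of the complete graph on the leaves.

\begin{definition}[Ultrametrics and Classes]
A vector $\vec x$ is an \emph{ultrametric} if $x_e\leq\max(x_{e'},x_{e''})$ whenever $e,e',e''$ form a triangle. The ultrametrics form a closed set $\U\subset\TPT$. Each is represented by a rooted tree whose internal nodes have at least two children and have heights increasing strictly towards the root; the coordinate $x_{bc}$ is the height of the most recent common ancestor of the leaves $b$ and $c$. The \emph{class} $E_v$ of an internal node $v$ is the set of pairs whose most recent common ancestor is $v$.
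\end{definition}

If $v$ has two children, with $n_1$ and $n_2$ leaves below them, then $|E_v|=n_1n_2$. We call $v$ a \emph{cherry} if $|E_v|=1$. A tree is \emph{binary} if every internal node has two children. For a binary tree $\vec u$, we write $\ell(\vec u)>0$ for the length of its shortest internal branch, that is, the least height difference between an internal node and its parent.

\subsection{Motivating Example}

Let $\vec x$ and $\vec x'$ have the topology $(((1,2),3),4)$, with node heights $(1,2,6)$ and $(1,3,5)$. The three classes have sizes $1,2,3$, and $\vec x'-\vec x$ takes the values $0,1,-1$ on them. Let $p=1$, and let $X$ consist of $k$ copies of $\vec x$ and $K-k$ copies of $\vec x'$, where $0<k<K$.

No coordinate can be greatest for one of $<_{\vec t-\vec x}$, $<_{\vec t-\vec x'}$ and least for the other. In the two larger classes this is because the orders agree within a class. For the cherry it is because $\vec x'-\vec x$ would have to be extremal there. Hence no cancellation occurs in \eqref{eq:gradient}, and the signs of $\vec g$ are independent of $k$ at every point. For given step sizes, tropical descent therefore produces the same iterates for $k=1$ as for $k=K-1$. These two objectives both have minimum $2/K$, while their sum is at least $\dtr(\vec x,\vec x')=2$ everywhere. Each iterate thus misses one of the two optimal values by a factor of at least $K/2$.

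One might blame the repeated trees, or their shared topology. Section~\ref{sec:trees} shows that the failure needs neither.

\section{Convergence Guarantees}\label{sec:guarantees}

In this section the data are points of $\TPT$ and need not be trees. We show that constant step tropical descent always settles, and that on generic data it settles in the right place.

\subsection{Constant Step Sizes}

Our first result treats a step of the method as a monotone map which commutes with translation by $\one$. Periodic orbits of such maps have been studied extensively; see \citet{lemmens2005}. We need a bound on the diameter of an orbit rather than on its period, and we prove it directly.

\begin{theorem}\label{thm:settle}
Let $X$ be any dataset, let $p\in\{1,2\}$, and run tropical descent with constant step size $a$. There is an $M$ such that $\dtr(\vec t_m,\vec t_{m'})\leq 2Na$ for all $m,m'\geq M$. Moreover, either $\vec g(\vec t_M)=\vec 0$, or every coordinate $e$ has $g_e(\vec t_m)<0$ for some $m\geq M$.
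\end{theorem}

\begin{proof}
We work in $\R^N$. Let $T$ denote one step, as a self-map of the lattice $\vec t_0+a\mathbb Z^N$.

\begin{claim}\label{claim:monotone}
For lattice points $\vec s,\vec t$ we have $\max(T\vec s-T\vec t)\leq\max(\vec s-\vec t)$.
\end{claim}

As $T(\vec t+a\one)=T\vec t+a\one$, it suffices to show that $\vec s\leq\vec t$ implies $T\vec s\leq T\vec t$. If $s_e<t_e$, then $(T\vec s)_e\leq s_e+a\leq t_e\leq(T\vec t)_e$. If $s_e=t_e$, it is enough to show $g_e(\vec s)\geq g_e(\vec t)$, which we check for the term of each data point $\vec x$ in \eqref{eq:gradient}. If $e=i(\vec t-\vec x)$, then $e=i(\vec s-\vec x)$ and $\dtr(\vec s,\vec x)\geq\dtr(\vec t,\vec x)$. If $e=j(\vec s-\vec x)$, then $e=j(\vec t-\vec x)$ and $\dtr(\vec s,\vec x)\leq\dtr(\vec t,\vec x)$. Otherwise the term is non-negative at $\vec s$ and non-positive at $\vec t$. In each case the term at $\vec s$ is at least the term at $\vec t$, as claimed.

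\begin{claim}
There are $M$ and $\lambda\geq0$ such that $\vec z_m=\vec t_m-m\lambda\one$ is periodic for $m\geq M$.
\end{claim}

Let $R=\max_k\ntr{\vec x_k}$. A coordinate $e$ raised at $\vec t$ equals $j(\vec t-\vec x_k)$ for some $k$, so $t_e\leq\min\vec t+R$. Hence $\ntr{T\vec t}\leq\max(\ntr{\vec t},R+a)$. The orbit therefore visits finitely many lattice points modulo $a\one$, and the claim follows.

If $\lambda=0$, then no coordinate is raised after step $M$. If $\lambda>0$, then every coordinate is raised in each period. This proves the last assertion of the theorem.

It remains to bound the diameter. Fix $q\geq0$. For $m\geq M$, the quantity $\max(\vec z_{m+q}-\vec z_m)$ is periodic in $m$, and it is non-increasing in $m$ by Claim~\ref{claim:monotone}. It is therefore a constant $\delta(q)$. By periodicity, $D=\max_q\delta(q)$ is the largest range of any coordinate of $(\vec z_m)_{m\geq M}$. Let $q$ be least with $\delta(q)=D$. For each $m\geq M$, choose a coordinate $e(m)$ in which $\vec z_{m+q}-\vec z_m$ equals $D$. This coordinate is at its minimum at time $m$ and at its maximum at time $m+q$. If $e(m)=e(m')$ with $m<m'\leq m+q$, then $\delta(m+q-m')=D$, contradicting the choice of $q$. So $e(M),\dots,e(M+q)$ are distinct, and $q<N$. Each coordinate of $\vec z_m$ grows by at most $a$ per step, so $D\leq Na$. Finally, $\dtr(\vec t_m,\vec t_{m'})=\ntr{\vec z_m-\vec z_{m'}}\leq2D$.
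\end{proof}

\begin{corollary}\label{cor:frechet}
Let $p=2$. Suppose that for all $e\neq e'$, the $K$ numbers $x_{ke}-x_{ke'}$ are pairwise more than $2Na$ apart. Then tropical descent with constant step size $a$ satisfies, for all large $m$,
\[
f_X(\vec t_m)-\min f_X\leq 4N^2a+4\sqrt{N^3/K}\,f_X(\vec t_m).
\]
\end{corollary}

\begin{proof}
Let $\vec t=\vec t_m$ with $m\geq M$; we may assume $\vec g(\vec t_M)\neq\vec 0$. Fix $e$. By Theorem~\ref{thm:settle} there is an $\vec s$ with $\dtr(\vec s,\vec t)\leq2Na$ and $g_e(\vec s)<0$. If $<_{\vec s-\vec x_k}$ and $<_{\vec t-\vec x_k}$ disagree on a pair $e,e'$, then $x_{ke}-x_{ke'}$ lies between $s_e-s_{e'}$ and $t_e-t_{e'}$. This happens for at most one $k$ for each $e'$, so for a set $S$ of fewer than $N$ indices $k$ in all. Comparing \eqref{eq:gradient} at $\vec s$ and $\vec t$ term by term, and then using Cauchy--Schwarz, gives
\[
g_e(\vec t)<g_e(\vec t)-g_e(\vec s)\leq 4Na+\frac4K\sum_{k\in S}\dtr(\vec t,\vec x_k)\leq4Na+4\sqrt{N/K}\,f_X(\vec t)=:\beta.
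\]
Let $\vec y$ be a minimizer. Since $\vec g(\vec t)$ is a subgradient whose coordinates sum to zero,
\[
f_X(\vec t)^2-f_X(\vec y)^2\leq\langle\vec g(\vec t),\vec t-\vec y\rangle\leq N\beta\,\dtr(\vec t,\vec y).
\]
By \eqref{eq:triangle}, $f_X(\vec t)-f_X(\vec y)\leq N\beta$.
\end{proof}

For almost every dataset, the hypothesis of the corollary holds for all sufficiently small $a$.

\subsection{Generic Fermat--Weber Problems}

For the rest of this section, let $p=1$ and $K\geq2$. Let $Z$ be the finite set of $K\times N$ matrices $z$ whose rows $\vec z_k$ sum to $\vec 0$ and have the form $\one_i-\one_j$, where $i=j$ is allowed. Define $V(z)=-\sum_k\langle\vec z_k,\vec x_k\rangle$. For all $\vec t$ and all $z\in Z$,
\begin{equation}\label{eq:duality}
Kf_X(\vec t)\geq\sum_k\langle\vec z_k,\vec t-\vec x_k\rangle=V(z).
\end{equation}
Maximizing $V$ is a form of the dual problem studied by \citet{lin2018} and \citet{sabol2024}.

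\begin{definition}[Generic Data]
The \emph{gap} $\Delta(X)$ is the difference in $V$ between the best and the second best element of $Z$. The dataset $X$ is \emph{generic} if $\Delta(X)>0$.
\end{definition}

The non-generic datasets lie in a finite union of hyperplanes. The next lemma shows that a positive gap prevents tropical descent from overshooting a certain minimizer. The same no-overshooting principle underlies ascending auctions \citep{demange1986}.

\begin{lemma}\label{lem:margin}
Let $X$ be generic and $r=\Delta(X)/N$. There is a Fermat--Weber point $\vec y$ such that, for all $\vec u$ and $e$,
\[
g_e(\vec y+\vec u)<0\quad\Rightarrow\quad u_e\leq\max\vec u-r\ \text{ or }\ u_e=\min\vec u.
\]
If $\vec y$ is not a data point, then the first alternative always holds.
\end{lemma}

\begin{proof}
Let $z^*$ maximize $V$, and write its rows as $\one_{i_k}-\one_{j_k}$. Put $r_k=r$ if $i_k\neq j_k$, and $r_k=0$ otherwise. We look for $\vec y$ such that, for all $k$,
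\begin{equation}\label{eq:system}
(\vec y-\vec x_k)_{i_k}\geq(\vec y-\vec x_k)_c+r_k\quad(c\neq i_k),\qquad
(\vec y-\vec x_k)_b\geq(\vec y-\vec x_k)_{j_k}+r_k\quad(b\neq j_k).
\end{equation}
Each constraint has the form $y_b-y_c\geq x_{kb}-x_{kc}+r_k$. Record it as an arc $b\to c$ weighted by the right-hand side. A system of difference constraints is solvable if and only if no simple directed cycle has positive weight.

Take a simple cycle. For each of its arcs of the first kind replace $i_k$ by $c$, and for each of the second kind replace $j_k$ by $b$. The arcs have distinct tails and distinct heads, so no index is replaced twice. Each replacement adds $\one_c-\one_b$ to row $k$, and these vectors sum to zero. We thus obtain some $z\in Z$, and the weight of the cycle is $V(z)-V(z^*)$ plus at most $N$ terms $r_k$. If $z\neq z^*$, the weight is at most $-\Delta(X)+Nr=0$. If $z=z^*$, then only zero rows were involved, because a non-zero row determines its pair of indices, and the weight is $0$. So \eqref{eq:system} has a solution $\vec y$.

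By \eqref{eq:system}, $\dtr(\vec y,\vec x_k)=\langle\vec z^*_k,\vec y-\vec x_k\rangle$ for all $k$. Hence $\vec y$ is a minimizer by \eqref{eq:duality}, and $\vec y=\vec x_k$ in $\TPT$ whenever $\vec z_k^*=\vec 0$.

Now let $\vec t=\vec y+\vec u$ and suppose $u_e>\max\vec u-r$. Consider a non-zero row $k$. By \eqref{eq:system}, if $e=i_k$ then $e=i(\vec t-\vec x_k)$, and if $e\neq j_k$ then $e\neq j(\vec t-\vec x_k)$. So $\vec x_k$ contributes at least $z^*_{ke}$ to $Kg_e(\vec t)$, and together the non-zero rows contribute at least $\sum_kz^*_{ke}=0$. If $g_e(\vec t)<0$, there must then be a zero row $k$ with $e=j(\vec t-\vec x_k)$. In that case $\vec y=\vec x_k$ and $u_e=\min\vec u$.
\end{proof}

\begin{theorem}\label{thm:generic}
Let $X$ be generic and $p=1$, and start tropical descent at any $\vec t_0$.
\begin{enumerate}
\item If $a_m\to0$ and $\sum a_m=\infty$, then $\vec t_m$ converges in $\TPT$ to a Fermat--Weber point. The limit is reached in finitely many steps unless it is a data point.
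\item If $a_m=a\leq\Delta(X)/N$, then $f_X(\vec t_m)\leq\min f_X+a$ for all $m\geq2Nf_X(\vec t_0)/a$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\vec y$ and $r$ from Lemma~\ref{lem:margin}. Let $0<\epsilon\leq r$, and suppose that $a_m\leq\epsilon$ for all $m>M$. Consider a step $m>M$, and write $\vec u=\vec t_{m-1}-\vec y$.

If $\ntr{\vec u}\geq\epsilon$, then every raised coordinate has $u_e\leq\max\vec u-\epsilon$, so the step leaves $\max\vec u$ unchanged. The potential $\Phi(\vec u)=\sum_e(\max\vec u-u_e)$ therefore falls by at least $a_m$, unless $\vec g=\vec 0$. Now $0\leq\Phi(\vec u)\leq(N-1)\ntr{\vec u}$. So once the step sizes after $M$ sum to at least $N\dtr(\vec t_M,\vec y)$, the sequence has either stopped at a minimizer or entered the ball of radius $\epsilon$ about $\vec y$.

If $\ntr{\vec u}\leq\epsilon$, then every raised coordinate has $u_e=\min\vec u$, so the norm after the step is at most $\max(\ntr{\vec u},a_m)\leq\epsilon$. Hence the sequence never leaves this ball.

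For (1), $\epsilon$ may be taken arbitrarily small, so the sequence either stops at a minimizer or converges to $\vec y$. If $\vec y$ is not a data point, then Lemma~\ref{lem:margin} gives $\vec g(\vec t)=\vec 0$ whenever $\dtr(\vec t,\vec y)<r$, and the sequence stops. For (2), take $\epsilon=a$ and $M=0$, and note that $\dtr(\vec t_0,\vec y)\leq2f_X(\vec t_0)$ by \eqref{eq:triangle}.
\end{proof}

\subsection{Proposed Method}\label{subsec:perturb}

Theorem~\ref{thm:generic} suggests perturbing the data once, before running tropical descent. The gap of the perturbed data is controlled by the isolation argument of \citet{mulmuley1987}, in the continuous form of \citet{beier2006}. \citet{gamarnik2012} use isolation similarly to make belief propagation solve flow problems.

\begin{corollary}\label{cor:perturb}
Let $X$ be any dataset, $\epsilon>0$ and $0<\delta<1$. Form $X'$ by adding an independent uniform variable on $[0,\epsilon]$ to each entry of $X$. Run tropical descent on $f_{X'}$ with constant step size $a=\delta\epsilon/(5KN^2)$. With probability at least $1-\delta$,
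\[
f_X(\vec t_m)\leq\min f_X+3\epsilon\qquad\text{for all }m\geq\frac{10KN^3\,(f_X(\vec t_0)+\epsilon)}{\delta\epsilon}.
\]
\end{corollary}

\begin{proof}
Fix an entry $(k,e)$ and condition on all the others. For $s\in\{-1,0,1\}$, the largest value of $V$ for $X'$ subject to $z_{ke}=s$ has the form $c_s-sx'_{ke}$. Two of these three values are within $\eta$ of each other only if $x'_{ke}$ lies in a set of length at most $2\eta+2\eta+\eta$. If $\Delta(X')\leq\eta$, this occurs at any entry in which the two best matrices differ. Hence $\mathbb P(\Delta(X')\leq\eta)\leq5KN\eta/\epsilon$. Taking $\eta=Na$ shows that Theorem~\ref{thm:generic}(2) applies to $X'$ with probability at least $1-\delta$. The result follows since $|f_X-f_{X'}|\leq\epsilon$ everywhere and $a\leq\epsilon$.
\end{proof}

\section{Tropical Descent for Phylogenetic Data}\label{sec:trees}

We now let $X$ consist of the first $K$ terms of an i.i.d.\ sequence with law $\mu$ on $\U$, and we allow $p\in\{1,2\}$. The population objective is $F_\mu(\vec t)=\int\dtr(\vec t,\vec x)^p\,d\mu(\vec x)$.

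\begin{assumption}\label{ass:mu}
The support of $\mu$ is $\U$, and $\int\ntr{\vec x}^2\,d\mu<\infty$. For all edges $e,e'$, the law of $x_e-x_{e'}$ has no atom other than possibly $0$.
\end{assumption}

This holds whenever $\mu$ has finite variance and is given by a positive density on the node heights of each binary topology. Pointwise convergence of finite convex functions on a dense set implies uniform convergence on compact sets \citep[Theorem~10.8]{rockafellar1970}. So by the law of large numbers, almost surely
\begin{equation}\label{eq:uniform}
F_X\to F_\mu\quad\text{uniformly on bounded sets as }K\to\infty.
\end{equation}

\subsection{The Population Center}

The Fermat--Weber set of a finite sample of trees always meets $\U$, but need not lie inside it \citep{page2019,cox2025}. The population problem is better behaved. The first step of the proof below adapts the coordinate-shifting argument of \citet{page2019}.

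\begin{proposition}\label{prop:center}
Under Assumption~\ref{ass:mu}, $F_\mu$ has a unique minimizer $\vec t^*$ in $\TPT$, and $\vec t^*\in\U$. For each $\rho>0$ there is a $\gamma>0$ such that, almost surely for all large $K$, every $\vec t$ with $\dtr(\vec t,\vec t^*)\geq\rho$ has $F_X(\vec t)\geq\min F_X+\gamma$.
\end{proposition}

\begin{proof}
The function $F_\mu$ is finite, convex and coercive, so it has a minimizer $\vec t$. Suppose that $\eta=t_e-\max(t_{e'},t_{e''})>0$ for some triangle. Every $\vec x\in\U$ has $x_{e'}\geq x_e$ or $x_{e''}\geq x_e$, so $(\vec t-\vec x)_e\geq\min(\vec t-\vec x)+\eta$. Lowering $t_e$ by $\eta$ therefore does not increase the distance to any $\vec x\in\U$. It decreases the distance strictly when $e$ is the unique maximal coordinate of $\vec t-\vec x$. Such $\vec x$ form a relatively open subset of $\U$, which contains $-R\one_e$ for large $R$ and so has positive measure. This contradicts minimality, so every minimizer lies in $\U$.

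If $\vec s\neq\vec t$ are minimizers, then so is their midpoint $\vec u$, and hence $\vec u$ is in the support of $\mu$. The continuous function $\vec x\mapsto\dtr(\vec s,\vec x)^p+\dtr(\vec t,\vec x)^p-2\dtr(\vec u,\vec x)^p$ is non-negative, is positive at $\vec u$, and has integral zero. This is impossible, so the minimizer is unique.

Let $2\gamma>0$ be the minimum of $F_\mu-F_\mu(\vec t^*)$ on the sphere of radius $\rho$ about $\vec t^*$. By \eqref{eq:uniform}, $F_X\geq F_X(\vec t^*)+\gamma$ on this sphere for large $K$, and convexity extends the inequality outside it.
\end{proof}

We call $\vec t^*$ the \emph{population center}. By the proposition, the exact sample minimizers converge to it almost surely.

\subsection{Minimum Spanning Trees}

Let $\MST(\vec t)$ be the minimum spanning tree of the complete graph for the total order $<_{\vec t}$. The connection between ultrametrics and minimum spanning trees is classical \citep{gower1969,ardila2004}. Here it restricts which coordinates can move.

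\begin{lemma}\label{lem:mst}
Let $\vec t\in\TPT$.
\begin{enumerate}
\item For every $\vec x\in\U$ we have $j(\vec t-\vec x)\in\MST(\vec t)$. Hence, for any dataset of trees, tropical descent raises only edges of $\MST(\vec t)$.
\item If $\vec u$ is a binary tree and $\dtr(\vec t,\vec u)<\ell(\vec u)$, then $\MST(\vec t)$ contains at most one edge of each class of $\vec u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $e\notin\MST(\vec t)$. The path in $\MST(\vec t)$ between the ends of $e$ consists of edges $e'<_{\vec t}e$. By the ultrametric inequality, one of them has $x_{e'}\geq x_e$. Then $e'<_{\vec t-\vec x}e$, so $e\neq j(\vec t-\vec x)$.

(2) Let $bc$ and $b'c'$ be distinct edges of $E_v$, with $b,b'$ below one child of $v$ and $c,c'$ below the other. They form a cycle with $bb'$ (if $b\neq b'$) and $cc'$ (if $c\neq c'$). These extra edges are lower than both $bc$ and $b'c'$ by at least $\ell(\vec u)$ in $\vec u$, so they are strictly lower in $\vec t$. The greatest edge of the cycle is therefore $bc$ or $b'c'$, and it is not in $\MST(\vec t)$.
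\end{proof}

In a large sample, the edges outside the spanning tree have strictly positive derivative. The restriction then applies to every steepest descent sequence.

\begin{lemma}\label{lem:positive}
Under Assumption~\ref{ass:mu}, for each bounded $B\subset\TPT$ there is a $\kappa>0$ such that, almost surely for all large $K$, we have $g_e(\vec t)\geq\kappa$ for all $\vec t\in B$ and $e\notin\MST(\vec t)$.
\end{lemma}

\begin{proof}
Let $R=\sup_{\vec t\in B}\ntr{\vec t}$ and $A_e=\{\vec x\in\U:x_e<x_{e'}-R-1\text{ for all }e'\neq e\}$. This set is relatively open and contains $-(R+2)\one_e$, so $\kappa=\frac12\min_e\mu(A_e)$ is positive. Almost surely, for large $K$ each $A_e$ contains at least $\kappa K$ data points. For $\vec t\in B$ and $\vec x\in A_e$ we have $i(\vec t-\vec x)=e$ and $\dtr(\vec t,\vec x)\geq1$, so these points contribute at least $\kappa$ to $g_e(\vec t)$. If $e\notin\MST(\vec t)$, no data point contributes negatively, by Lemma~\ref{lem:mst}(1).
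\end{proof}

Near a binary tree, then, the edges of a class $E_v$ are raised one at a time, and the node $v$ rises at speed at most $1/|E_v|$. To remain bounded in $\TPT$, all nodes must rise at the same average speed. The following lemma expresses this through a linear functional, as in the counterexamples of \citet{karimireddy2019}, where such a functional is conserved.

\begin{lemma}\label{lem:escape}
Let $B\subset\TPT$ be bounded, and let $\Lambda,E$ be sets of coordinates with $|\Lambda|<|E|$. Suppose that for every $\vec t\in B$, the vector $\vec g(\vec t)$ has a negative coordinate in $\Lambda$ and at most one non-positive coordinate in $E$. Then every steepest descent sequence with $\sum a_m=\infty$ has infinitely many terms outside $B$.
\end{lemma}

\begin{proof}
The function $\psi(\vec t)=|\Lambda|^{-1}\langle\one_\Lambda,\vec t\rangle-|E|^{-1}\langle\one_E,\vec t\rangle$ is well defined on $\TPT$ and bounded on $B$. If $\vec t_{m-1}\in B$, then $\langle\one_\Lambda,\vec d_m\rangle\geq1\geq\langle\one_E,\vec d_m\rangle$, so
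\[
\psi(\vec t_m)-\psi(\vec t_{m-1})\geq a_m\left(|\Lambda|^{-1}-|E|^{-1}\right).
\]
If the sequence eventually stayed in $B$, then $\psi(\vec t_m)$ would tend to infinity.
\end{proof}

\subsection{Inconsistency}

To apply Lemma~\ref{lem:escape} we need a fast set $\Lambda$ and a slow class $E$. The population objective can have a kink where two unrelated nodes have equal height, so we take $\Lambda$ to contain all the pairs at a given height.

\begin{lemma}\label{lem:shape}
Let $\vec u$ be a binary tree with $n\geq6$ leaves. Let $h$ be the least height of an internal node which is not a cherry, and let $\Lambda=\{e:u_e=h\}$. Then some node $w$ has $|E_w|>|\Lambda|$.
\end{lemma}

\begin{proof}
The set $\Lambda$ is the union of the classes of the internal nodes at height $h$. These nodes have disjoint leaf sets, and their children are leaves or cherries. Each therefore has $2$, $3$ or $4$ leaves, with a class of size $1$, $2$ or $4$ respectively. In particular, none is the root. It follows that $|\Lambda|$ is at most the number of leaves below these nodes, with equality only if each has four leaves.

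If neither child of the root is a leaf, then the class of the root has size at least $2(n-2)>n\geq|\Lambda|$. Otherwise it has size $n-1$, while $|\Lambda|\leq n-1$, and we are done unless $|\Lambda|=n-1$. In that case let $w$ be the internal child of the root. Its $n-1\geq5$ leaves are partitioned into clades of size four, so $n\geq9$ and each child of $w$ has at least four leaves. Then $|E_w|\geq4(n-5)>n-1$.
\end{proof}

We can now prove our main result. The constants $\rho$ and $\gamma$ below do not depend on the sample size, and the initial point and step sizes may be chosen with full knowledge of the data.

\begin{theorem}\label{thm:main}
Let $n\geq6$ and $p\in\{1,2\}$. Let $\mu$ satisfy Assumption~\ref{ass:mu}, and suppose that its population center $\vec t^*$ is binary. There are $\rho,\gamma>0$ such that the following hold almost surely for all large $K$.
\begin{enumerate}
\item Every steepest descent sequence with $\sum a_m=\infty$ satisfies
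\begin{equation}\label{eq:failure}
\dtr(\vec t_m,\vec t^*)\geq\rho\qquad\text{and}\qquad F_X(\vec t_m)\geq\min F_X+\gamma
\end{equation}
for infinitely many $m$. In particular, none converges to a minimizer of $F_X$.
\item Tropical descent with any constant step size $a\leq\rho/(2N)$ satisfies \eqref{eq:failure} for all large $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:shape} to $\vec t^*$ to obtain $\Lambda$ and $w$. Let $\kappa$ be given by Lemma~\ref{lem:positive} for the unit ball about $\vec t^*$.

\begin{claim}\label{claim:smooth}
The function $s\mapsto F_\mu(\vec t^*+s\one_\Lambda)$ has derivative zero at $s=0$.
\end{claim}

Let $e\in\Lambda$ and $e'\notin\Lambda$. These coordinates of $\vec t^*-\vec x$ are equal only if $x_e-x_{e'}=t^*_e-t^*_{e'}\neq0$, which has probability zero. So for almost every $\vec x$, the function $s\mapsto\dtr(\vec t^*+s\one_\Lambda,\vec x)$ is affine near $0$. For $|s|\leq1$, the difference quotients of its $p$th power are bounded by the integrable function $p(\dtr(\vec t^*,\vec x)+1)^{p-1}$. The derivative thus exists by dominated convergence, and it vanishes because $\vec t^*$ is a minimizer.

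\begin{claim}\label{claim:sum}
There is a $\rho>0$ with $2\rho<\min(1,\ell(\vec t^*))$ such that, almost surely for all large $K$, we have $\langle\one_\Lambda,\vec g(\vec t)\rangle<\kappa$ throughout the ball $B$ of radius $2\rho$ about $\vec t^*$.
\end{claim}

By Claim~\ref{claim:smooth}, there is an $s>0$ such that $F_\mu(\vec t+s\one_\Lambda)-F_\mu(\vec t)<\kappa s$ at $\vec t=\vec t^*$. By continuity, this holds on $B$ when $\rho$ is small. By compactness and \eqref{eq:uniform}, it also holds on $B$ for $F_X$ when $K$ is large. The claim follows from the subgradient inequality $s\langle\one_\Lambda,\vec g(\vec t)\rangle\leq F_X(\vec t+s\one_\Lambda)-F_X(\vec t)$.

Now let $K$ be large and $\vec t\in B$. The set $\Lambda$ contains a class with at least two edges. By Lemma~\ref{lem:mst}(2), one of these edges $e$ lies outside $\MST(\vec t)$, and so $g_e(\vec t)\geq\kappa$ by Lemma~\ref{lem:positive}. By Claim~\ref{claim:sum}, some other coordinate of $\vec g(\vec t)$ in $\Lambda$ is negative. The same two lemmas show that at most one coordinate of $\vec g(\vec t)$ in $E_w$ is non-positive. As $|\Lambda|<|E_w|$, Lemma~\ref{lem:escape} gives $\dtr(\vec t_m,\vec t^*)>2\rho$ for infinitely many $m$.

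Taking $\gamma$ from Proposition~\ref{prop:center} proves (1). In the setting of (2), Theorem~\ref{thm:settle} shows that all late iterates are within $2Na\leq\rho$ of each other. Some of them lie outside $B$, so all of them are at distance at least $\rho$ from $\vec t^*$.
\end{proof}

\begin{remark}
The step sizes $a_m=\alpha\ntr{\nabla f_X}/\sqrt m$ of \citet{talbut2024} are covered by (1). Indeed, $\ntr{\vec g}\geq\kappa$ and $f_X$ is bounded on $B$, so these step sizes would have divergent sum along any sequence which eventually stayed in $B$.
\end{remark}

\subsection{Multi-species Coalescent Model}

We finish by showing that binary centers occur in the standard model for gene trees, and that the error there is large. Let $\sptree\in\U$ be a binary species tree with heights in coalescent units, and write $\ell=\ell(\sptree)$. In the multi-species coalescent \citep{rannala2003} with equal population sizes, one lineage starts at each leaf and moves towards the root. Any two lineages in the same branch, including an infinite branch above the root, merge at rate $1$. The gene tree $\vec x$ records the merging times, and each $x_e-\tau_e$ is a standard exponential variable.

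The law of $\vec x$ satisfies Assumption~\ref{ass:mu}. Given the topology, the merging times have a joint density. With positive probability all lineages reach the root unmerged, after which every topology and all height differences are possible.

\begin{theorem}\label{thm:msc}
Let $n\geq6$ and $\ell>4\log n+3$, and let $\mu$ be the law of the gene tree.
\begin{enumerate}
\item For $p\in\{1,2\}$, we have $\dtr(\vec t^*,\sptree)\leq4\log n+3$, and $\vec t^*$ has the topology of $\sptree$. Hence Theorem~\ref{thm:main} applies.
\item For $p=1$, almost surely for all large $K$, every steepest descent sequence with $\sum a_m=\infty$ satisfies
\[
\limsup_{m\to\infty}\dtr(\vec t_m,\sptree)\geq\ell-\log(2n^2),\qquad
\limsup_{m\to\infty}\dtr(\vec t_m,\vec t^*)\geq\ell-6\log n-4.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) We have $\dtr(\vec x,\sptree)\leq\max(\vec x-\sptree)$, which exceeds $s$ with probability at most $N\exp(-s)$. It is therefore stochastically dominated by $\log N$ plus a standard exponential variable, so $F_\mu(\sptree)^{1/p}\leq\log N+2$. As in \eqref{eq:triangle},
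\[
\dtr(\vec t^*,\sptree)\leq2F_\mu(\sptree)^{1/p}\leq2\log N+4\leq4\log n+3<\ell.
\]
In each triangle, the strictly lowest edge for $\sptree$ is thus strictly lowest for $\vec t^*$. Since $\vec t^*$ is a tree by Proposition~\ref{prop:center}, it has the same rooted triples, and so the same topology, as $\sptree$.

(2) Let $B$ be the ball of radius $R=\ell-\log(2n^2)>0$ about $\sptree$. By Lemma~\ref{lem:shape}, $\sptree$ has nodes $v,w$ with $2\leq|E_v|<|E_w|$. By Lemmas~\ref{lem:mst}(2) and~\ref{lem:positive}, for large $K$ and all $\vec t\in B$, at most one coordinate of $\vec g(\vec t)$ in $E_w$ is non-positive. We show that some coordinate in $E_v$ is negative.

Attach independent standard exponential variables $\xi_u$ to the $n-1$ internal nodes $u$ of $\sptree$. Generate the gene tree so that, whenever exactly two lineages enter the branch above $u$, they merge after time $\xi_u$ if they are still in that branch. Consider the events
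\[
G=\{\xi_u<\ell\text{ for all non-root }u\},\qquad H=\{\xi_v>R+\xi_u\text{ for all }u\neq v\}.
\]
A union bound and the memoryless property give
\[
\mathbb P(G^c)\leq n\exp(-\ell),\qquad\mathbb P(H)=\frac{\exp(-R)}{n-1}>2n\exp(-\ell).
\]
On $G$ we have $\vec x=\sptree+\sum_u\xi_u\one_{E_u}$.

Fix $\vec t\in B$, and let $e$ be the least edge of $E_v$ for $<_{\vec t}$. On $G$, the vector $\vec x$ is constant on $E_v$, so $e$ is also least in $E_v$ for $<_{\vec t-\vec x}$. As $|E_v|\geq2$, this gives $e\neq i(\vec t-\vec x)$. On $G\cap H$, each $e'\in E_u$ with $u\neq v$ satisfies
\[
(\vec t-\vec x)_e-(\vec t-\vec x)_{e'}\leq\dtr(\vec t,\sptree)-(\xi_v-\xi_u)<0,
\]
so $e=j(\vec t-\vec x)$. By \eqref{eq:gradient}, $g_e(\vec t)$ is at most the sample frequency of $G^c$ minus that of $G\cap H$. This bound does not depend on $\vec t$, and it converges almost surely to
\[
\mathbb P(G^c)-\mathbb P(G\cap H)\leq2\mathbb P(G^c)-\mathbb P(H)<0.
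\]
Lemma~\ref{lem:escape}, with $\Lambda=E_v$ and $E=E_w$, now gives the first inequality. The second follows from (1).
\end{proof}

Long branches are the easy case for species tree estimation, since almost every gene tree then has the correct topology. As $\ell$ grows, the expected distance from $\sptree$ to a single gene tree stays below $\log N+2$, while the error of tropical descent grows without bound. For large $\ell$, running the method on a large sample can therefore give a worse estimate than returning the first tree in it.

\section{Conclusion and Discussion}\label{sec:conclusion}

Tropical descent solves the Fermat--Weber problem for almost every dataset, which extends its global guarantee from one data point to samples of any size. It is nevertheless inconsistent on trees, where the ultrametric inequality makes the speed of a node depend on the number of pairs it separates. The perturbation of Section~\ref{subsec:perturb} removes the obstruction by moving the data off tree space. By Corollary~\ref{cor:perturb} and Proposition~\ref{prop:center}, the perturbed method converges in probability to the population Fermat--Weber point as $K\to\infty$ and $\epsilon,\delta\to0$.

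We have run no numerical experiments, and our results do not conflict with those of \citet{talbut2024}. Their species tree experiment records only topologies, whereas we bound the error in branch lengths. For an exchangeable law such as the ordinary coalescent, uniqueness forces the population center to be the star tree, which Theorem~\ref{thm:main} does not cover.

Several questions remain. We have not determined which unresolved centers, or which centers with fewer than six leaves, tropical descent can find. For diminishing step sizes we show that the iterates are far from the center infinitely often, but we do not know whether they always converge. It would be most useful to identify the functional of $\mu$ which tropical descent does estimate, and to decide whether it can have the wrong topology.

\end{document}
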